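# Tuning Multi-Parameter Kernel Functions in Primal–Dual Interior-Point Methods for Linear Optimization: Generic and Worst-Case Iteration Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations a primal–dual interior-point method for linear optimization needs when its kernel function, barrier parameter and step size are chosen, at every iteration, in the best way for the given problem. The problem has $n$ variables and $m$ equations, arithmetic is exact, and the method starts on the central path.

In the worst case, tuning does not improve the order of the small-update bound. On an explicit problem with $n=2m$, every choice of kernels and steps needs at least $\min\{m,\frac14\sqrt{m-1}\log(n/\epsilon)\}$ iterations to reach duality gap $\epsilon$.

For almost every constraint matrix the answer is different. Suppose that the iterates lie in a fixed wide neighborhood and that $\epsilon$ is small enough. Then optimally tuned positive sums of $\ell$ power kernels need $\Theta(n/\ell)$ iterations, provided that $m$ and $n-m$ are of order $n$ and $\ell\le n^{1-\delta}$ for a fixed $\delta>0$. In the same neighborhood and for small $\epsilon$, any fixed kernel given by an elementary formula needs more than $\min\{m,n-m\}/5$ iterations. Yet there is one analytic kernel, an infinite power sum with geometrically spaced exponents, for which $3\lceil\log_2n\rceil+2$ iterations suffice in every dimension and at every accuracy. The upper bounds are existence results: their parameters are constructed from a solution of the problem.

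**Keywords.** Primal-dual interior-point algorithms, Kernel function, Parameter tuning, Lower bounds, Linear optimization.

**MSC.** 90C05; 90C51; 90C60.

## 1 Introduction

Within a few years of Karmarkar's paper [11], interior-point methods (IPMs) for linear optimization (LO) reached the iteration bound $\mathcal O(\sqrt n\log(n/\epsilon))$; see [17]. Peng, Roos and Terlaky [15] later showed that the search direction can be designed by choosing a univariate kernel function. With the self-regular kernels

$$\psi_q(x)=\frac{x^2-1}{2}+\frac{x^{1-q}-1}{q-1},\qquad q>1,$$

they brought large-update methods within a factor $\log n$ of that bound. Bai, El Ghami and Roos [4] gave a scheme for analyzing general kernels, and many parametric families have followed. Ai and Zhang [1] removed the logarithmic factor with a different wide-neighborhood direction.

Guemmaz [9] recently proposed a kernel with several geometrically spaced exponents,

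$$\varphi_\ell=\psi_u+\psi_{u^2}+\dots+\psi_{u^\ell},\qquad u>1. \tag{1}$$

The bounds stated for it have the same form as those for a single term. Its intended advantage is that it can be fitted to the problem, and the adaptive choice of its parameters is left open in [9]. This raises a question that the usual analysis does not address: **if the kernel and the steps are tuned perfectly to the problem, how many iterations remain, and how much is gained from additional terms?**

We study this question for the weighted family

$$\mathcal K_\ell=\Big\{\sum_{j=1}^{\ell}\omega_j\psi_{q_j}:\ \omega_j\ge0,\ \sum_j\omega_j>0,\ q_j>1\Big\}, \tag{2}$$

which contains (1), and for general kernels. Throughout, the method starts on the central path and uses exact arithmetic. There are three results.

- **On almost every problem, $\ell$ weighted terms are worth a factor $\ell$.** At sufficiently high accuracy, with iterates in a wide neighborhood, the best iteration count for $\mathcal K_\ell$ is $\Theta(n/\ell)$. Here $m$ and $n-m$ are of order $n$, and $\ell\le n^{1-\delta}$. Exponents from the sequence $u,u^2,\dots$ suffice for the upper bound.
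- **There is a universal kernel.** One infinite weighted version of (1) solves almost every problem, to any accuracy, in $\mathcal O(\log n)$ iterations. Only the barrier parameters and step sizes depend on the problem.
- **In the worst case no kernel helps.** One explicit problem in each even dimension $n\ge4$ forces $\Omega(\min\{n,\sqrt n\log(n/\epsilon)\})$ iterations for all kernels, barrier parameters and step sizes. No neighborhood is assumed, and the choices may use the optimal solution.

The closest earlier lower bounds concern particular directions or neighborhoods. Todd and Ye [18] proved a bound of order $n^{1/3}$ for long-step methods with the classical directions. Deza, Nematollahi and Terlaky [6] came within logarithmic factors of $\sqrt n$ for methods that follow the central path closely. Mut and Terlaky [13] obtained $n^{1/2-\delta}$ for a predictor–corrector method. The tropical constructions [2, 3] exclude strong polynomiality for methods whose whole trajectory stays in a neighborhood of a central path. None of these results covers arbitrary kernels with arbitrary steps. Work on data-driven tuning, such as [16], bounds the number of training problems needed to select parameters, rather than the performance of the best parameters.

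Several ideas in our proofs come from elsewhere. The worst-case problem follows the pattern of the chain examples for first-order methods [14], with ties between coordinates in the role of zero coordinates. Such ties also underlie colour refinement for LO [7]. The upper bounds use the correspondence between riffle shuffles and radix sorting [5] and the block construction of universal series [8]. The generic lower bound uses o-minimal dimension theory [19, 20, 21]. No estimate from [9] is used.

Section 2 defines the tuned method and states the theorems. Section 3 studies the weighted kernels, and Section 4 constructs the steps. Section 5 proves the generic bounds. Section 6 treats the worst-case problem, Section 7 compares the kernel families, and Section 8 concludes.

We write $e$ for the all-ones vector and $e_i$ for the unit vectors. Products, quotients and functions of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. "Almost every" refers to Lebesgue measure on $\mathbb R^{m\times n}$.

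## 2 Preliminaries

Let $M\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. We consider

$$\min\{\langle c,t\rangle: Mt=b,\ t\ge0\}, \tag{Pr}$$

$$\max\{\langle b,r\rangle: M^Tr+s=c,\ s\ge0\}. \tag{Du}$$

As in [9], the starting point is the $\mu$-center $t=s=e$, so we take $b=Me$ and $c=e$. Any problem with a known $\mu$-center is equivalent to one of this form after scaling.

Put $L=\ker M$, and let $P$ be the orthogonal projector onto $L$. A nonnegative pair $(t,s)$ is feasible exactly when $t-e\in L$ and $s-e\in L^\perp$. Its duality gap is then

$$t^Ts=e^Tt+e^Ts-n. \tag{3}$$

For a positive diagonal matrix $D$ we have $\mathbb R^n=DL\oplus L^\perp$. Hence the Newton system

$$\Delta t\in L,\qquad \Delta s\in L^\perp,\qquad D\Delta t+\Delta s=g \tag{4}$$

has a unique solution. This solution is linear in $g$ and continuous in $D$.

A *kernel function* is a twice differentiable function $\varphi$ on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$ and $\varphi''>0$, which tends to infinity at both ends. Given $\mu>0$, put $v=\sqrt{ts/\mu}$. The direction defined by $\varphi$ solves

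$$\Delta t\in L,\qquad\Delta s\in L^\perp,\qquad \frac{v\Delta t}{t}+\frac{v\Delta s}{s}=-\varphi'(v). \tag{5}$$

This is (4) with $D=\operatorname{diag}(s/t)$ and $g=-s\varphi'(v)/v$.

---

**Algorithm 1** Tuned Primal–Dual Interior-Point Method

**Input:** a family $\mathcal K$ of kernel functions and an accuracy $\epsilon>0$.

1. Set $t=s=e$.
2. **While** $t^Ts>\epsilon$:
   - a. Choose $\varphi\in\mathcal K$ and $\mu>0$, and solve (5).
   - b. Choose $\alpha>0$ with $t+\alpha\Delta t>0$ and $s+\alpha\Delta s>0$.
   - c. Set $t\leftarrow t+\alpha\Delta t$ and $s\leftarrow s+\alpha\Delta s$.
3. Return $(t,s)$.

---

The inner iterations of the usual large- and small-update methods are steps of this form, whatever the update parameter and proximity threshold. So are those of any adaptive rule for selecting the kernel.

For $0<\gamma<1$, define the wide neighborhood

$$\mathcal N(\gamma)=\{(t,s)\text{ strictly feasible}:\ \min_i t_is_i\ge\gamma\,t^Ts/n,\quad t^Ts\le n/\gamma\}.$$

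Let $N_{\mathcal K}(M,\epsilon,\gamma)$ be the least number of iterations among all runs of Algorithm 1 whose iterates lie in $\mathcal N(\gamma)$. This number measures the performance of perfect tuning.

Call $M$ *separated* if the vector

$$f=(Pe)(e-Pe)$$

has distinct components. Almost every $M$ is separated (Lemma 3).

**Theorem 1.** Fix $u>1$.

(a) Let $\ell\ge1$ and $\rho=\max\{2,\lceil n/\ell\rceil\}$. For every separated $M$, every $\epsilon>0$ and every $\gamma\in(0,1)$,

$$N_{\mathcal K_\ell}(M,\epsilon,\gamma)\le 2\rho\Big\lceil\frac{\log n}{\log\rho}\Big\rceil+2.$$

All exponents can be taken from $u,u^2,u^3,\dots$.

(b) There is a real-analytic kernel $\varphi_\infty=\sum_{j\ge1}\omega_j\psi_{u^j}$, with $\omega_j\ge0$, such that for all $m$ and $n$, every separated $M$, every $\epsilon>0$ and every $\gamma\in(0,1)$,

$$N_{\{\varphi_\infty\}}(M,\epsilon,\gamma)\le3\lceil\log_2n\rceil+2.$$

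A family $\{\varphi_\vartheta:\vartheta\in\Theta\}$ is *tame with $d$ parameters* if $\Theta$ and the map $(\vartheta,x)\mapsto\varphi_\vartheta'(x)$ are definable in the structure $\mathbb R_{\mathrm{an},\exp}$ and $\dim\Theta\le d$. This covers *elementary formulas*, by which we mean finite expressions in arithmetic operations, real powers, $\exp$, $\log$, and trigonometric functions of bounded arguments. In particular, $\mathcal K_\ell$ is tame with $2\ell$ parameters.

**Theorem 2.** Let $\mathcal K$ be tame with $d$ parameters. For almost every $M$ and every $\gamma\in(0,1)$, there is $\epsilon_0>0$ such that

$$N_{\mathcal K}(M,\epsilon,\gamma)>\frac{\min\{m,n-m\}}{d+5}\qquad\text{for }0<\epsilon<\epsilon_0.$$

The two theorems combine as follows.

**Corollary 1.** Fix $\delta>0$. Suppose that $\min\{m,n-m\}\ge\delta n$ and $1\le\ell\le n^{1-\delta}$. For almost every $M$, every $\gamma\in(0,1)$ and all sufficiently small $\epsilon$,

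$$N_{\mathcal K_\ell}(M,\epsilon,\gamma)=\Theta(n/\ell),$$

with constants depending only on $\delta$.

The worst-case result holds for a larger class than Algorithm 1. Consider a method that works in rounds. Two indices $i,j$ are *tied* if every primal direction and every dual direction computed in earlier rounds has equal components in positions $i$ and $j$. The method is *tie-preserving* if it obeys two rules.

- In each round it solves any number of systems (4), each with $D_{ii}=D_{jj}$ and $g_i=g_j$ for all tied $i,j$.
- Its iterates are feasible, with $t-e$ in the span of the computed primal directions and $s-e$ in the span of the computed dual directions.

Within these rules, the choices may be random and may depend on $M$ in any way. Every run of Algorithm 1 is tie-preserving, with one round per iteration, because tied indices have equal $t_i$ and equal $s_i$. The class also allows separate primal and dual step sizes, and an exact search over the directions of the individual terms of a kernel.

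**Theorem 3.** For every $m\ge2$ there is an explicit matrix $M^*\in\mathbb R^{m\times n}$, with $n=2m$, such that every tie-preserving method satisfies

$$t^Ts\ \ge\ n\prod_{i=m-k+1}^{m}\frac{\sqrt i-1}{\sqrt i+1} \tag{6}$$

after $k\le m-1$ rounds. Consequently, reaching $t^Ts\le\epsilon$ takes at least

$$\min\Big\{m,\ \frac{\sqrt{m-1}}{4}\log\frac n\epsilon\Big\}$$

rounds.

## 3 The Properties of the Weighted Kernels

### 3.1 Eligibility

The weighted kernels, including the infinite sums, satisfy the inequalities used as eligibility conditions in [9].

**Lemma 1.** Let $\varphi=\sum_j\omega_j\psi_{q_j}$, where the $\omega_j\ge0$ are not all zero and $\inf_jq_j>1$. Suppose that $\sum_j\omega_jx^{-q_j}<\infty$ for all $x>0$. Then $\varphi$ is a real-analytic kernel function, and for $x>0$,

$$\varphi''(x)>\sum_j\omega_j,\qquad\varphi'''(x)<0,\qquad x\varphi''(x)-\varphi'(x)>0,\qquad x\varphi''(x)+\varphi'(x)>0.$$

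*Proof.* The series converges locally uniformly in the complex half-plane $\operatorname{Re}x>0$. It is therefore analytic and can be differentiated termwise. Each $\psi_q$ is a nonnegative kernel function with $\psi_q''=1+qx^{-q-1}$, and

$$x\psi_q''-\psi_q'=(q+1)x^{-q},\qquad x\psi_q''+\psi_q'=2x+(q-1)x^{-q}.$$

Summation gives the claims. □

### 3.2 Selecting terms with the barrier parameter

Logarithmic coordinates are convenient. Put

$$y=\tfrac12\log(ts),\qquad H_\varphi(x)=-\exp(-x)\,\varphi'(\exp x).$$

By (5), a step is determined by the vector

$$p:=\frac{\alpha\Delta t}{t}+\frac{\alpha\Delta s}{s}=\alpha H_\varphi\big(y-\tfrac12(\log\mu)e\big). \tag{7}$$

For a power sum,

$$H_\varphi(x)=\sum_j\omega_j\big(\exp(-(q_j+1)x)-1\big).$$

Fix $u>1$. A *block* is a function

$$G(x)=\sum_{j\in J}a_j\exp(-(u^j+1)x),$$

where $J$ is a finite set of positive integers and the $a_j\ge0$ are not all zero. The next lemma shows that one kernel can contain many blocks, and that a shift of the argument selects any one of them.

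**Lemma 2.** Let $G_1,G_2,\dots$ be a finite or infinite sequence of blocks whose index sets satisfy $\max J_k<\min J_{k+1}$. Let $\delta_k\in(0,1]$. There are a kernel $\varphi=\sum_k\sum_{j\in J_k}\omega_j\psi_{u^j}$ as in Lemma 1, and numbers $\lambda_k,\alpha_k>0$, such that

$$|\alpha_kH_\varphi(x-\lambda_k)-G_k(x)|\le\delta_k\qquad\text{for all }x\ge0\text{ and all }k. \tag{8}$$

*Proof.* Choose $\theta_k>0$ smaller than $u^j+1$ for all $j\in J_k$, and larger than $u^j+1$ for all $j$ in the preceding index sets. Set

$$\alpha_k=\exp(-\theta_k\lambda_k),\qquad\omega_j=a_j\exp\big((\theta_k-u^j-1)\lambda_k\big)\quad(j\in J_k).$$

Let $H_k$ be the contribution of $J_k$ to $H_\varphi$. Then

$$\alpha_kH_k(x-\lambda_k)=G_k(x)-\alpha_k\sum_{j\in J_k}\omega_j .$$

Starting from $\lambda_0=0$, choose $\lambda_k\ge\lambda_{k-1}+1$ successively, so large that

$$\alpha_k\sum_{i<k}\ \sup_{x\ge-\lambda_k}|H_i(x)|\le\frac{\delta_k}{2},\qquad\sum_{j\in J_k}\omega_j\exp\big((u^j+1)\lambda_{k-1}\big)\le2^{-k-1}\min_{i\le k}\delta_i.$$

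This is possible because, by the choice of $\theta_k$, both left-hand sides tend to zero as $\lambda_k\to\infty$. For an infinite sequence we have $\lambda_k\to\infty$, so the second inequality gives the summability required in Lemma 1.

In (8), the preceding blocks contribute an error of at most $\delta_k/2$. Since $\alpha_k\le1$, the constant term of block $k$ and all later blocks together contribute at most $\sum_{i\ge k}2^{-i-1}\delta_k\le\delta_k/2$. □

## 4 Selection of the Steps

A tiny first step makes the components of $y$ distinct. Further tiny steps rearrange them into a scaled copy of a desired search direction. A last, long step then follows that direction.

**Lemma 3.** Almost every $M$ is separated.

*Proof.* Each difference $f_i-f_j$ is a rational function of $M$, so one example suffices. Choose $x$ with $\|x\|^2=n$ and distinct $|x_i|$. The vectors $(e+x)/2$ and $(e-x)/2$ are nonzero and orthogonal. Choose $L$ of dimension $n-m$ containing the first and orthogonal to the second. Then $Pe=(e+x)/2$ and $f=(e-x^2)/4$. □

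In the rest of this section the iterates depend on a large number $U\in\{u,u^2,\dots\}$. All limits and order symbols refer to $U\to\infty$, possibly along a subsequence, with the other data fixed.

**Lemma 4.** Suppose that $(t,s)\to(e,e)$ and that the vector $p$ in (7) tends to zero. Then the new iterate also tends to $(e,e)$, and

$$y_+=y+\tfrac12p+\mathcal O(\|p\|^2). \tag{9}$$

*Proof.* By (4), both $\alpha\Delta t$ and $\alpha\Delta s$ are $\mathcal O(\|p\|)$. Now take logarithms in

$$t_+s_+=ts\Big(e+p+\frac{\alpha^2\Delta t\Delta s}{ts}\Big).\qquad\square$$

For a positive integer $k$, put $h_k=U^{-k}\log U$. A number $\beta=\beta(U)$ will be fixed at the first step. We say that the iterate has *profile $z$ at level $k$* if

$$(t,s)\to(e,e)\qquad\text{and}\qquad y=\beta e+h_k(z+o(1)).$$

The first and last steps can be made with any kernel.

**Lemma 5.** Let $\varphi$ be a kernel function independent of $U$.

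(a) Let $A>0$, $B\in\mathbb R$ and $k\ge1$. For a suitable $\beta$, one step from $(e,e)$ produces the profile $Af+Be$ at level $k$.

(b) Suppose that the iterate has profile $Ce-p^*$ at level $k$, where $C\in\mathbb R$ and $p^*\in\mathbb R^n$. Then one step produces a pair tending to $(e+Pp^*,\ e+(I-P)p^*)$.

*Proof.* (a) Take $\mu=1/4$ and put $\eta=\sqrt{2Ah_k}$. Since $H_\varphi(\log2)<0$, we can choose $\alpha>0$ with $p=-\eta e$. Then $t_+s_+=(1-\eta)e+\eta^2f$, and so

$$y_+=\tfrac12\log(1-\eta)\,e+h_k(Af+o(1)).$$

Take $\beta=\frac12\log(1-\eta)-Bh_k$.

(b) Take $\frac12\log\mu=\beta+Ch_k$ and $\alpha=1/(\varphi''(1)h_k)$. Since $H_\varphi(x)=-\varphi''(1)x+o(x)$ near zero, (7) gives $p\to p^*$. The claim follows from the continuity of (4). □

We say that a step *executes* a block $G$ if

$$\|p-G(y-\beta e)\|_\infty\le\exp(-U).$$

Suppose that a kernel satisfies (8) with $\delta_k=\exp(-U)$. Then it can execute $G_k$ whenever $y\ge\beta e$: take $\frac12\log\mu=\beta+\lambda_k$ and $\alpha=\alpha_k$.

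The next lemma is where widely spaced exponents matter. We first place the components of $y-\beta e$ on very different scales. Each power term then acts as a threshold function, and $\ell$ terms move $\ell$ components to prescribed positions.

**Lemma 6.** Let $Z\ge1$ and $k\ge2Z+4$ be integers, and put $k'=k-Z-2$. Suppose that the iterate has profile $z\in[1,Z]^n$ at level $k$, and that the components of $z$ differ pairwise by at least $2$.

List the indices in decreasing order of $z$, and cut the list into consecutive batches. Let $z'\ge e$ be nonincreasing along each batch. Then the profile $z'$ at level $k'$ is reached by executing

- one block with a single term, followed by
- one block for each batch, with one term for each index in that batch.

The exponents used are integer powers of $U$. They start at $U^k$, decrease strictly, and exceed $U^{k'}$. For large $U$ we have $y>\beta e$ throughout.

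*Proof.* Relabel the indices so that $z_1>\dots>z_n$. Note that $2k'\ge k$.

*Separating the scales.* Execute

$$G(x)=2U^{-k+Z+1}\exp(-(U^k+1)x). \tag{10}$$

We have $(U^k+1)(y_i-\beta)=(z_i+o(1))\log U$. Therefore

$$p_i=U^{-\kappa_i+o(1)},\qquad\kappa_i:=k-Z-1+z_i\in[k'+2,\ k-1].$$

The old value of $y_i-\beta$ is $\mathcal O(h_k)$, and the remainder in (9) is $\mathcal O(U^{-k})$. Both are negligible compared with $p_i$. After the step,

$$y_i-\beta=U^{-\kappa_i+o(1)}. \tag{11}$$

*Threshold terms.* Call an index $i$ *waiting* if (11) holds, and *placed* if $y_i-\beta=h_{k'}(z_i'+o(1))$. At present all indices are waiting.

Put $k_j=\lceil\kappa_j\rceil-1$ and $E_j(x)=\exp(-(U^{k_j}+1)x)$. The integers $k_j$ decrease strictly and satisfy $k'+1\le k_j<k$. Moreover, $k_j<\kappa_i$ for $i\le j$, and $k_j\ge\kappa_i+1$ for $i>j$. Thus

$$\begin{aligned}E_j(y_i-\beta)&=1-o(1)&&\text{if $i$ is waiting and }i\le j,\\ E_j(y_i-\beta)&\le\exp(-\sqrt U)&&\text{if $i$ is placed, or if $i$ is waiting and }i>j.\end{aligned} \tag{12}$$

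*Placing a batch.* Let $i_0,\dots,i_1$ be the next batch. Assume that the indices before $i_0$ are placed and that the others are waiting. Execute

$$G(x)=2h_{k'}\Big(\sum_{j=i_0}^{i_1-1}(z_j'-z_{j+1}')E_j(x)+z_{i_1}'E_{i_1}(x)\Big). \tag{13}$$

Its coefficients are nonnegative by the assumption on $z'$. For $i$ in the batch, (12) and telescoping give $p_i=2h_{k'}(z_i'+o(1))$. For every other $i$, we have $p_i=\mathcal O(\exp(-\sqrt U))$. The remainder in (9) is

$$\mathcal O(h_{k'}^2)=\mathcal O(U^{-k}\log^2U).$$

This is negligible compared with each quantity in (11), and those quantities are themselves $o(h_{k'})$. Hence the batch becomes placed, and every other index keeps its status. Induction over the batches completes the proof. □

We call the steps in Lemma 6 a *pass*. A pass keeps the order within each batch, but interleaves the batches freely. A few passes therefore produce any order.

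**Lemma 7.** Let $\rho\ge2$ be an integer and $R=\lceil\log n/\log\rho\rceil$. Any ordering of $n$ indices can be changed into any other by $R$ operations of the following kind: cut the list into at most $\rho$ consecutive packets, and interleave them without changing the order inside a packet.

*Proof.* Label the indices $0,\dots,n-1$ in the initial order. Let $O_j$ order them by their label modulo $\rho^j$, with ties resolved by the target order. Then $O_R$ is the initial order and $O_0$ is the target order.

In $O_j$, the labels with a given coefficient of $\rho^{j-1}$ in their base-$\rho$ expansion form a consecutive packet. On each such packet, $O_j$ and $O_{j-1}$ agree. □

## 5 Complexity Analysis of the Tuned Algorithm

### 5.1 Upper bounds

*Proof of Theorem 1.* Let $(\bar t,\bar s)$ be a $\mu$-center with $n\mu<\min\{\epsilon,n\}$. Choose a rational vector $p^*$ close to $\bar t+\bar s-2e$. Then the pair

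$$(e+Pp^*,\ e+(I-P)p^*) \tag{14}$$

is close to $(\bar t,\bar s)$. We may thus assume that it is positive, has gap less than $\epsilon$, and satisfies the inequalities of $\mathcal N(\gamma)$ strictly. Choose an integer $C$ with $z^*:=Ce-p^*\ge e$.

Since $M$ is separated, there are $A>0$ and $B$ such that $z^0=Af+Be\ge e$ has components differing pairwise by at least $2$. Let $Z\ge\max\{2n,\max_iz_i^0\}$ be an integer. Given $\rho\ge2$, let $R$ be as in Lemma 7. The run has three parts.

1. By Lemma 5(a), one step produces the profile $z^0$ at level $(R+1)(Z+2)$.
2. Apply Lemma 7 from the decreasing order of $z^0$ to a nonincreasing order of $z^*$. Realize each operation by a pass, using the packets or consecutive pieces of them as batches. The intermediate profiles take the values $2n,2n-2,\dots,2$ in the required order, and the last profile is $z^*$. Every pass starts at a level of at least $2Z+4$, so Lemma 6 applies.
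3. By Lemma 5(b), one further step produces a pair tending to (14).

All iterates except the last tend to $(e,e)$. For large $U$, all iterates therefore lie in $\mathcal N(\gamma)$, and the last has gap less than $\epsilon$. It remains to supply kernels that execute the blocks, and to count the steps.

(a) Take $\rho=\max\{2,\lceil n/\ell\rceil\}$, and cut each packet into as few batches of size at most $\ell$ as possible. A pass has fewer than $n/\ell+\rho\le2\rho$ batches, and hence at most $2\rho$ steps. Lemma 2, applied to each block separately, gives a kernel in $\mathcal K_\ell$ that executes it. Use $\psi_u$ for the first and last steps. The total is at most $2\rho R+2$.

(b) Take $\rho=2$ and use the packets as batches. The total is at most $3\lceil\log_2n\rceil+2$.

Call the list of expressions (10) and (13) used in such a run, with $U$ left as a variable, its *program*. A program is specified by finitely many integers and rational numbers. Hence only countably many programs arise as $m,n,M,\epsilon,\gamma$ vary. Enumerate them as $\pi_1,\pi_2,\dots$, with each one occurring infinitely often.

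Choose powers $U_1<U_2<\cdots$ of $u$ such that $U_{i+1}$ exceeds every exponent of $\pi_i$ at $U=U_i$. Collect the blocks of all the $\pi_i$, evaluated at $U_i$. By Lemma 6, these blocks occupy disjoint intervals of exponents. Arrange them in increasing order and apply Lemma 2, with tolerance $\exp(-U_i)$ for the blocks of $\pi_i$. Let $\varphi_\infty$ be the resulting kernel.

This kernel depends on no problem data, and it executes every program for an unbounded set of values of $U$. Since it is independent of $U$, it also serves for the first and last steps. □

### 5.2 The lower bound

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [20, 21]. We use the following facts about its definable sets [19, Chapter 4].

- A definable set and its closure have the same dimension.
- Let $F:\mathcal T\to\mathcal Z$ be a definable surjection. If all fibers have dimension at least $a$, then $\dim\mathcal Z\le\dim\mathcal T-a$. If all have dimension at most $a$, then $\dim\mathcal T\le\dim\mathcal Z+a$.

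Identify subspaces with their orthogonal projectors. The subspaces $L$ of dimension $n-m$ form a Grassmannian $\mathcal G$ of dimension $m(n-m)$. A definable subset of $\mathcal G$ of smaller dimension has measure zero, and so does its preimage under the submersion $M\mapsto\ker M$.

The idea is that a successful run must at some step choose a right-hand side with a special relation to the unexplored part of $L$. We show that a short run has too few parameters to do this for most $L$.

*Proof of Theorem 2.* Put $\nu=\min\{m,n-m\}$ and $K=\lfloor\nu/(d+5)\rfloor$. The case $K=0$ is trivial. Call $L$ *exceptional* if, for some $\gamma$, it admits runs in $\mathcal N(\gamma)$ with at most $K$ steps and final gaps tending to zero. It suffices to cover the exceptional subspaces by finitely many definable sets of dimension less than $\dim\mathcal G$.

*Records of runs.* For a run with iterates $(t^i,s^i)$, put

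$$X_j=\operatorname{span}\{t^i-e:i\le j\}\subseteq L,\qquad S_j=\operatorname{span}\{s^i-e:i\le j\}\subseteq L^\perp.$$

The increments at step $j$ solve (4) with $D=\operatorname{diag}(s^{j-1}/t^{j-1})$ and $g=s^{j-1}p$. Write $X=X_{j-1}$ and $S=S_{j-1}$. If $g\notin DX+S$, let $\hat g$ be the normalized component of $g$ orthogonal to $DX+S$. We then call $(X,S,D,\hat g)$ the *record* of step $j$.

Fix $j\le K$ and $a_1,a_2\le K-1$. Let $\mathcal Z$ be the set of records of step $j$ with $\dim X=a_1$ and $\dim S=a_2$, taken over all $L$ and all parameter choices for which the first $j-1$ steps are strictly feasible. Put $n_1=n-m-a_1$ and $n_2=m-a_2$.

A record is a definable function of $L$ and of the parameters of $j$ steps. The parameters $(\vartheta,\mu,\alpha)$ of one step range over a set of dimension at most $d+2$. Keep the parameters fixed, and replace $L$ by any $L'\in\mathcal G$ with $X\subseteq L'\subseteq S^\perp$. By uniqueness in (4), the first $j-1$ steps do not change, and so neither does the record. These subspaces $L'$ form a Grassmannian of dimension $n_1n_2$. Hence

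$$\dim\overline{\mathcal Z}=\dim\mathcal Z\le K(d+2)+\dim\mathcal G-n_1n_2. \tag{15}$$

*Limits of successful runs.* Let $L$ be exceptional. By (3), the iterates of the corresponding runs are bounded. Pass to a subsequence along which the length of the runs and the dimensions of all $X_j,S_j$ are constant, and along which all iterates and all these subspaces converge. Bars denote limits.

Let $j_0$ be the first index with limiting gap zero, and let $(t^*,s^*)$ be the limit of that iterate. By the definition of $\mathcal N(\gamma)$, all earlier limiting iterates are strictly positive. Since $t^*s^*=0$, either $t^*$ has at most $m$ nonzero components or $s^*$ has at most $n-m$. Exchanging the primal and dual roles preserves (5) and $\nu$, so it suffices to treat the first case.

We have $0\ne t^*-e\in\bar X_{j_0}$. Let $j\le j_0$ be the first index with $t^*-e\in\bar X_j$, and use the notation above for step $j$. Then

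$$\bar X_j=\bar X\oplus\mathbb R(t^*-e).$$

In particular, the primal increment at step $j$ is not in $X$. Since $\mathbb R^n=DL\oplus L^\perp$, it follows that $g\notin DX+S$, so the record is defined.

Along a further subsequence, the records converge to a point $(\bar X,\bar S,\bar D,\bar g)\in\overline{\mathcal Z}$. Here $\bar D$ is positive, and $\bar g$ is a unit vector orthogonal to $\bar D\bar X+\bar S$. Since $\hat g\in DX_j+L^\perp$, continuity of (4) gives

$$\bar g=\bar D\xi+\sigma,\qquad\xi\in\bar X+\mathbb R(t^*-e)\subseteq L,\qquad\sigma\in L^\perp. \tag{16}$$

Also $\bar S\subseteq L^\perp$. The relations $\xi\in\bar X$ and $\sigma\in\bar S$ cannot both hold.

*Counting dimensions.* Fix the limiting record. We bound the dimension of the set of triples $(\xi,\sigma,L)$ with these properties, where $t^*$ ranges over all vectors with at most $m$ nonzero components.

1. If $\xi\in\bar X$, then $\xi$ has $a_1$ degrees of freedom and determines $\sigma\notin\bar S$. The dimension is at most $a_1+n_1(n_2-1)$.
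2. If $\sigma\in\bar S$, then $\sigma$ has $a_2$ degrees of freedom and determines $\xi\notin\bar X$. The dimension is at most $a_2+(n_1-1)n_2$.
3. Otherwise $\xi$ has at most $a_1+m+1$ degrees of freedom by (16), and it determines $\sigma$. The dimension is at most $a_1+m+1+(n_1-1)(n_2-1)$.

After subtracting $n_1n_2$, these three bounds become

$$2a_1-(n-m),\qquad2a_2-m,\qquad2a_1+a_2+2-(n-m).$$

Each is at most $3K-1-\nu$. Now let the record vary and project onto $L$. By (15), we obtain a definable set of dimension at most

$$\dim\mathcal G+K(d+5)-\nu-1<\dim\mathcal G.$$

There are finitely many choices of $j,a_1,a_2$, and the resulting sets do not depend on $\gamma$. Together with their dual counterparts, they contain every exceptional $L$. □

## 6 A Test Problem on Which No Kernel Helps

Theorem 1 uses the fact that one step usually breaks all ties. We now construct a problem on which each round can release only two more indices from one large tied class.

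### 6.1 The test problem

Let $m\ge2$, $n=2m$ and $N_j=m-j+1$. Let $Q\in\mathbb R^{m\times m}$ be the Helmert matrix with rows

$$Q_1=\frac{(1,\dots,1)}{\sqrt m},\qquad Q_{j+1}=\frac{(0,\dots,0,\ N_j-1,\ -1,\dots,-1)}{\sqrt{N_j(N_j-1)}}\quad(1\le j<m).$$

The entry $N_j-1$ stands in position $j$. These rows are orthonormal. Define

$$M^*=[\,I-Q,\ \ -(I+Q)\,]. \tag{17}$$

Then $M^*M^{*T}=4I$, and

$$L=\{(x+Qx,\ x-Qx):x\in\mathbb R^m\},\qquad L^\perp=\{(x-Qx,\ x+Qx):x\in\mathbb R^m\}.$$

For $1\le k\le m$, put

$$\mathcal E_k=\{x\in\mathbb R^m:x_k=\dots=x_m\},\qquad\mathcal F_k=\operatorname{span}\{e_1,\dots,e_k\}\subseteq\mathbb R^m.$$

The first $k$ rows of $Q$ span $\mathcal E_k$, so $Q\mathcal E_k=\mathcal F_k$. Let $L_k\subseteq L$ and $L_k'\subseteq L^\perp$ be the subspaces obtained by restricting $x$ to $\mathcal E_k$. Let $L_0$, $L_0'$ and $\mathcal F_0$ be zero.

For $0\le k<m$, let $V_k$ consist of the vectors of $\mathbb R^n$ that are constant on

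$$I_k=\{k+1,\dots,m\}\cup\{m+k+1,\dots,2m\}.$$

**Lemma 8.** Let $0\le k<m$. Then $L_k,L_k'\subseteq V_k$. If $g$ and the diagonal of $D$ belong to $V_k$, then the solution of (4) belongs to $L_{k+1}\times L_{k+1}'$.

*Proof.* We have

$$V_k=\{(x+z,\ x-z):x\in\mathcal E_{k+1},\ z\in\mathcal F_k\},$$

which gives the first claim. Similarly,

$$W:=L_{k+1}\oplus L_{k+1}'=\{(x+z,\ x-z):x\in\mathcal E_{k+1},\ z\in\mathcal F_{k+1}\}.$$

Thus $W=V_k\oplus\mathbb R(e_{k+1}-e_{m+k+1})$. The matrix $D$ preserves $V_k$. It multiplies $e_{k+1}-e_{m+k+1}$ by a scalar, because both indices lie in $I_k$. So $D$ preserves $W$.

The injective map $(\xi,\sigma)\mapsto D\xi+\sigma$ therefore sends $L_{k+1}\times L'_{k+1}$ into $W$. The dimensions agree, so it is onto. Since $g\in W$, the unique solution of (4) lies in $L_{k+1}\times L'_{k+1}$. □

**Lemma 9.** Let $1\le k<m$, and put

$$T_j=\tanh\Big(\sum_{i=j}^k\operatorname{artanh}N_i^{-1/2}\Big),\qquad1\le j\le k.$$

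Every nonnegative vector in $e+L_k$ or in $e+L_k'$ has component sum at least $n/(1+T_1)$.

*Proof.* Exchanging the two halves of a vector exchanges $L_k$ and $L_k'$, so consider $t\in e+L_k$. Write $t=(x+z,x-z)$ with $x\in\mathcal E_k$ and $z=Q(x-e)$. Nonnegativity means $|z|\le x$.

Let $\bar x_j$ be the mean of $x_j,\dots,x_m$. The definition of $Q$ gives

$$z_1=\sqrt m\,(\bar x_1-1),\qquad z_{j+1}=\sqrt{\frac{N_j-1}{N_j}}\,(x_j-\bar x_{j+1}).$$

We prove by downward induction that

$$x_j\le T_j\sqrt{N_j}\,\bar x_j,\qquad1\le j\le k. \tag{18}$$

For $j=k$ equality holds, since $x_k=\bar x_k$. Let $j<k$, and put $\delta=x_j-\bar x_{j+1}$. From $z_{j+1}\le x_{j+1}$ and (18) for $j+1$, we get $\delta\le\sqrt{N_j}\,T_{j+1}\bar x_{j+1}$. Since $\bar x_j=\bar x_{j+1}+\delta/N_j$ and $T_j<1$,

$$\begin{aligned}x_j-T_j\sqrt{N_j}\,\bar x_j&=\big(1-T_j\sqrt{N_j}\big)\bar x_{j+1}+\Big(1-\frac{T_j}{\sqrt{N_j}}\Big)\delta\\&\le\Big(1+\sqrt{N_j}\,T_{j+1}-T_j\big(\sqrt{N_j}+T_{j+1}\big)\Big)\bar x_{j+1}=0.\end{aligned}$$

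The last equality is the addition formula for $\tanh$. This proves (18).

Finally,

$$\sqrt m\,(1-\bar x_1)=-z_1\le x_1\le T_1\sqrt m\,\bar x_1.$$

Hence $e^Tt=n\bar x_1\ge n/(1+T_1)$. □

### 6.2 The iteration bound

*Proof of Theorem 3.* Suppose that all directions of the first $k<m$ rounds lie in $L_k\times L_k'$. This holds for $k=0$. By Lemma 8, the indices in $I_k$ are then tied. Every system of the next round therefore has its data in $V_k$, and its solution lies in $L_{k+1}\times L_{k+1}'$.

By induction, $t\in e+L_k$ and $s\in e+L_k'$ after $k$ rounds. For $1\le k<m$, Lemma 9 and (3) give

$$\frac{t^Ts}{n}\ge\frac{1-T_1}{1+T_1}=\prod_{j=1}^k\frac{\sqrt{N_j}-1}{\sqrt{N_j}+1},$$

which is (6). Next, $\operatorname{artanh}N^{-1/2}=\operatorname{arsinh}(N-1)^{-1/2}\le(N-1)^{-1/2}$ for $N>1$. Thus

$$\log\frac{n}{t^Ts}\le\sum_{j=1}^k\frac{2}{\sqrt{m-j}}\le4\big(\sqrt{m-1}-\sqrt{m-1-k}\big)\le\frac{4k}{\sqrt{m-1}}.$$

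If the gap is at most $\epsilon$ after $k$ rounds, then either $k\ge m$ or $k\ge\frac14\sqrt{m-1}\log(n/\epsilon)$. □

Separated matrices come arbitrarily close to $M^*$, so Theorem 1 shows that the bound cannot survive perturbation without a further assumption. It does survive for steps of bounded steepness.

**Corollary 2.** Fix $m\ge2$, $\gamma\in(0,1)$ and $\Lambda>0$. Consider runs of Algorithm 1 in $\mathcal N(\gamma)$ whose steps satisfy

$$|p_i-p_j|\le\Lambda|y_i-y_j|\qquad\text{for all }i,j.$$

For all $M$ in an open neighborhood of $M^*$, the gap of every such run after $k\le m-1$ steps is at least half the right-hand side of (6).

*Proof.* Otherwise there are matrices tending to $M^*$ with violating runs of a common length $k$. By (3), we may assume that all iterates converge. The limits are feasible for $M^*$.

Suppose that the limit of iterate $j<k$ lies in $(e+L_j)\times(e+L_j')$, as it does for $j=0$. Its gap is positive by Lemma 9, so the neighborhood condition makes it strictly positive. The vectors $y$ and $p$ of the next step therefore converge. The limit of $y$ lies in $V_j$, and by the assumed inequality so does the limit of $p$. Lemma 8 places the next limiting iterate in $(e+L_{j+1})\times(e+L_{j+1}')$.

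The last limiting iterate thus satisfies (6), a contradiction. □

## 7 Theoretical Comparison of Kernel Families

Table 1 collects the generic bounds. In every row the barrier parameters and step sizes are tuned freely.

**Table 1:** The least number of iterations for almost every $M$, with iterates in $\mathcal N(\gamma)$ and $\epsilon$ sufficiently small. Here $\nu=\min\{m,n-m\}$ and $\rho=\max\{2,\lceil n/\ell\rceil\}$.

| Kernels allowed | Real kernel parameters | Iterations |
|---|---|---|
| One elementary kernel | $0$ | $>\nu/5$ |
| The family (1), with $u$ free and $\ell$ below any fixed bound | $1$ | $>\nu/6$ |
| The weighted family $\mathcal K_\ell$ | $2\ell$ | $>\nu/(2\ell+5)$ and $\le2\rho\lceil\log n/\log\rho\rceil+2$ |
| The single kernel $\varphi_\infty$ | $0$ (not tame) | $\le3\lceil\log_2n\rceil+2$ |

The second and third rows identify the source of the gain. Adding terms with fixed weights leaves a lower bound proportional to $\nu$. Making the weights adjustable divides the count by $\ell$ in the range of Corollary 1. The last row shows that Theorem 2 fails without tameness, even for analytic kernels satisfying the inequalities of Lemma 1.

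On the problem (17), all these families obey the same lower bound. The small-update method with the fixed kernel $\psi_2$ needs $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations on every problem [4, 15]. Hence, for $n=2m$ and $n\exp(-\sqrt n)\le\epsilon\le n/2$, the worst-case iteration count of Algorithm 1, tuned perfectly over all kernel functions, is

$$\Theta\big(\sqrt n\log(n/\epsilon)\big).$$

## 8 Conclusion

We have bounded what perfect tuning of a kernel-based IPM can achieve from a central starting point. In the worst case, and in the accuracy range just stated, no kernel and no adaptive rule improves the order of the small-update bound. On almost every problem, under the assumptions of Corollary 1, tuned sums of $\ell$ power kernels need $\Theta(n/\ell)$ iterations. One infinite sum with geometrically spaced exponents needs only $\mathcal O(\log n)$.

**Limitations.** Theorem 1 is not a faster algorithm for LO. Its parameters are built from a near-optimal solution, its exponents are very large, and it needs exact arithmetic. Its steps follow no fixed update schedule and need not decrease a proximity function. Only the iterates are required to lie in the neighborhood, not the last segment, so there is no conflict with [2, 3]. Theorem 2 gives no estimate of $\epsilon_0$, and a logarithmic gap between the bounds remains when $\ell$ is of order $n$. Theorem 3 does not cover methods that distinguish tied coordinates, for example through leverage scores [12] or coordinate sampling [10].

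**Future Directions.** Three questions remain: *(i)* how much $\ell$ tuned terms save on almost every problem at moderate accuracy; *(ii)* whether the logarithm in Theorem 1(b) is necessary for positive power sums; and *(iii)* how much of the gain can be obtained by a tuning rule that costs no more than a Newton step.
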